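# Marginal Regression with Witnesses: Almost Full Recovery in Polynomial Time for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase diagram of variable selection has regions of exact recovery, almost full recovery and no recovery. Efficient procedures are known to attain it when the Gram matrix is sparse or can be made sparse. We remove all such conditions for the boundary of almost full recovery.

We work in the rare and weak model of Genovese, Jin and Wasserman. The noise is standard Gaussian, and each of the $p$ coefficients independently equals $\sqrt{2r\log p}$ with probability $p^{-\vartheta}$ and is zero otherwise, with $(\vartheta,r)$ known. The design is any sequence of matrices whose columns have norm at most one. We prove that a polynomial-time procedure achieves almost full recovery at every interior point of the region where the Bayes rule does. The degree of the polynomial depends on the distance to the boundary but not on the design.

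The procedure judges each variable by the marginal regression coefficients of a set of "witness" variables, chosen by simulation. The proof shows that these local tests account, to first order, for all the mutual information left after projecting out the leading principal components. We do not treat the boundary of exact recovery.

## 1. Introduction

Much of the theory of sparse regression asks when a fast method can do as well as an exhaustive search. Consider the model
$$Y=X\beta+z,\qquad z\sim N(0,I_n),\tag{1}$$
where $X=[x_1,\dots,x_p]$ is known and $\|x_j\|\le1$. We assume nothing else about $X$ or $n$. The coefficients are rare and weak, as in Genovese, Jin and Wasserman [8]:
$$\beta_j=\tau b_j,\qquad b_j\overset{iid}\sim\mathrm{Bernoulli}(\epsilon),\qquad \epsilon=p^{-\vartheta},\qquad \tau=\sqrt{2r\log p}.\tag{2}$$
Here $\vartheta\in(0,1)$ and $r>0$ are fixed and known. The support $S$ has expected size $s=p\epsilon$. A selector $\hat S$ achieves *almost full recovery* if $E|\hat S\triangle S|=o(s)$.

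Marginal regression thresholds the coordinates of $X^TY$. The argument of [8] is that a method this cheap should be preferred as soon as it matches its competitors. For i.i.d. Gaussian designs with enough rows it does: almost full recovery is impossible when $r<\vartheta$, and marginal regression achieves it when $r>\vartheta$. Sharper results for orthogonal designs are in [3].

Is this agreement between easy and optimal inference special to nearly orthogonal designs? For a general $X$ the boundary moves, and the Bayes rule is a sum over $2^p$ supports. Sparse approximation is also NP-hard in the worst case [14].

Later work enlarged the class of designs. Ji and Jin [9] and Jin, Zhang and Zhang [10] treat sparse Gram matrices. Ke, Jin and Fan [11] treat those that a linear filter makes sparse. Ke and Yang [12] rank variables when the Gram matrix is low rank plus sparse. These papers exploit a sparse graph of strong correlations, which splits the problem into small pieces. For arbitrary designs and random supports, Chandrasekaran, Meka and Stavropoulos [5] obtain small prediction error in polynomial time from polynomially more than the optimal number of samples. To our knowledge, no efficient procedure was known to attain a boundary of the phase diagram without a structural condition on $X$.

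We show that for almost full recovery no condition is needed. If any method succeeds at $(\sigma\vartheta,\sigma r)$ for some $\sigma<1$, then a polynomial-time extension of marginal regression succeeds at $(\vartheta,r)$. The Gram matrix may be singular, and each column may be strongly correlated with polynomially many others.

The result has three limitations. The running time is $\mathrm{poly}(n)\,p^{O(1/\eta)}$ with $\eta=(1-\sigma)\vartheta$, so it is a statement about complexity and not a practical proposal. The signals have a known common size. Finally, we do not obtain the exponent of the Hamming distance inside the region of almost full recovery, which [9, 10, 11] do for their designs.

Section 2 describes the procedure. Section 3 gives the main results, including one on posterior probabilities and screening. Section 4 states the information inequality behind them, and Section 5 contains the proofs.

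*Notation.* We write $L=\log p$. The projection onto a subspace $V$ is $P_V$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $H$, $I$ and $D$ denote entropy, mutual information and Kullback–Leibler divergence. The average over $1\le j\le p$ is $\operatorname{avg}$. Limits are taken as $p\to\infty$ along an arbitrary sequence of designs, and implied constants do not depend on the design.

## 2. Marginal Regression with Witnesses

Fix $\eta\in(0,\vartheta)$, and put $m=\lceil8/\eta\rceil$ and $T=\lceil p^{\eta/8}\rceil$. The procedure has three steps.

**Step 1 (Projection).** Let $\Pi$ project onto the eigenvectors of $XX^T$ whose eigenvalues are at most $p^{\vartheta-\eta}L^2$. Put $A=\tau\Pi X=[a_1,\dots,a_p]$ and $Y^\circ=\Pi Y-\epsilon A\mathbf 1$. Since $\operatorname{tr}XX^T\le p$,
$$\epsilon\|A\|^2\le 2rL^3p^{-\eta},\qquad \operatorname{rank}(I-\Pi)\le p^{1-\vartheta+\eta}/L^2.\tag{3}$$
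Removing principal components before screening is an idea from [12, 15].

The other two steps use a local posterior. Fix $j$ and a subspace $V$ of the range of $\Pi$, with $a_j\in V$ and $\dim V\le mT$. Let
$$R(V)=\{j\}\cup\{k:\|P_Va_k\|^2\ge p^{-\eta/2}\}.$$
Because $\sum_k\|P_Va_k\|^2\le mT\|A\|^2$, for large $p$ we have
$$\epsilon|R(V)|\le p^{-\eta/4}.\tag{4}$$
Write $a_u=\sum_{k\in u}a_k$. On the sets $u\subset R(V)$ with $|u|\le m$, define the probability distribution
$$\pi_V(u\mid y)\propto\epsilon^{|u|}\exp\big(\langle P_Va_u,y\rangle-\tfrac12\|P_Va_u\|^2\big),$$
and let $Q_V(y)=\pi_V(\{j\}\mid y)$. With $d_u=P_Va_u-a_j$,
$$\frac{\pi_V(u\mid a_j+z)}{Q_V(a_j+z)}=\epsilon^{|u|-1}\exp\big(\langle d_u,z\rangle-\tfrac12\|d_u\|^2\big).\tag{5}$$

**Step 2 (Witnesses).** For each $j$, start from $W_0=\{j\}$. For $t=0,\dots,T-1$, let $V_t=\operatorname{span}\{a_k:k\in W_t\}$, and set
$$z_t\sim N(0,I_n),\qquad u_t\sim\pi_{V_t}(\cdot\mid a_j+z_t),\qquad W_{t+1}=W_t\cup u_t,$$
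using fresh randomness in each round. Then choose $t$ uniformly from $\{0,\dots,T-1\}$. Put $V^{(j)}=V_t$, and call $u^{(j)}=u_t$ the *impostor* of $j$.

**Step 3 (Selection).** Put $\hat q_j=Q_{V^{(j)}}(Y^\circ)$ and $\hat S_\eta=\{j:\hat q_j>1/2\}$.

Thus we repeatedly simulate a signal at $j$, ask which variables could have produced it, and add them to the witnesses. Step 2 does not use $Y$. Step 3 uses $Y$ only through the witnesses' marginal coefficients $a_k^TY^\circ$. For an orthonormal design the only witness is $j$ itself. The rule is then, up to centering, marginal regression with the threshold $\frac{\vartheta+r}{2\sqrt r}\sqrt{2L}$ of [8].

Each round enumerates at most $(p+1)^m$ sets. Counting real arithmetic operations and random draws, the cost is $\mathrm{poly}(n)\,p^{O(1/\eta)}$.

The first lemma says that the simulated model describes the real data accurately. For $z\sim N(0,I_n)$, define
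$$g_j(V)=E\log\frac1{Q_V(a_j+z)},\qquad e_j(V)=1-EQ_V(a_j+z).$$

**Lemma 1.** *Conditionally on $V^{(j)}=V$, and uniformly in $j$ and $V$:*

(a) $E[\log(1/\hat q_j)\mid b_j=1]=g_j(V)+o(1)$;

(b) $E\hat q_j=O(\epsilon)$;

(c) $P(j\in\hat S_\eta\triangle S)\le6\epsilon\,e_j(V)+o(\epsilon)$.

## 3. Hamming Distance for General $X$; the Boundary of Almost Full Recovery

Let $d^*(\vartheta,r\mid X)$ be the minimum of $E|\hat S\triangle S|$ over all selectors, with no restriction on computation.

**Theorem 1.** *Fix $\vartheta,\sigma_0\in(0,1)$ and $r>0$. Consider model (1)–(2) with any sequence of designs whose columns have norm at most one. If*
$$d^*(\sigma_0\vartheta,\sigma_0r\mid X)=o(p^{1-\sigma_0\vartheta}),$$
*then at $(\vartheta,r)$ the procedure with $\eta=(1-\sigma_0)\vartheta$ satisfies $E|\hat S_\eta\triangle S|=o(p^{1-\vartheta})$.*

Let $\mathcal A$ be the set of $(\vartheta,r)$ at which some selector achieves almost full recovery for the given sequence of designs. If two points of $\mathcal A$ lie on one ray from the origin, Theorem 1 applies to the farther one. This gives the following.

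**Corollary 3.1.** *Almost full recovery is achieved in polynomial time at every point of $\mathcal A$, except at most one point on each ray from the origin. In particular, it is achieved at every interior point of $\mathcal A$.*

There is no conflict with the computational gap conjectured for Gaussian designs [7]. That gap concerns sample sizes within a logarithmic factor of $s$, which lie on the boundary.

The scores $\hat q_j$ are also informative where recovery fails. Let $q_j=P(b_j=1\mid Y)$ be the true posterior inclusion probability, and define
$$\Delta_p=\frac1{sL}\,E\sum_{j\in S}\Big|\log\frac{\hat q_j}{q_j}\Big|,\qquad i(\vartheta,r\mid X)=\frac{I(b;Y)}{p^{1-\vartheta}L}.$$
Note that $0\le i(\vartheta,r\mid X)\le\vartheta+o(1)$.

**Theorem 2.** *Fix $0<\eta<\vartheta<1$ and $r>0$. In model (1)–(2), for any sequence of designs whose columns have norm at most one,*
$$\Delta_p\le i(\vartheta,r\mid X)-i(\vartheta-\eta,r\mid X)+o(1).$$
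*If in addition $\|X\|^2\le p^{\vartheta-\eta}$, then $\Delta_p\to0$.*

On the grid $\vartheta=2\eta,3\eta,\dots$ these bounds telescope to at most $1+o(1)$. So for every design, $\Delta_p\le\sqrt\eta$ at all but $O(\eta^{-1/2})$ of the roughly $1/\eta$ grid points. When $\Delta_p$ is small, ranking by $\hat q_j$ is nearly optimal for screening in the sense of [6].

**Corollary 3.2.** *In the setting of Theorem 2, fix $x\ge0$ and $\delta>0$. Let $\tilde S$ be any selector with $E|\tilde S|\le sp^x$. The list $\hat S=\{j:\hat q_j\ge p^{-x-2\delta}\}$ has expected size $O(sp^{x+2\delta})$, and*
$$E|\hat S\cap S|\ge E|\tilde S\cap S|-s\,(\Delta_p/\delta+p^{-\delta}).$$

## 4. Local Tests Capture the Mutual Information

Step 1 is harmless once we allow a little slack in the sparsity.

**Lemma 2.** *Fix $r'>0$.*

(a) *For any sequence of designs, $i(\vartheta,r\mid X)$ is nondecreasing in $r$, and $i(\vartheta',r'\mid X)\le i(\vartheta'',r'\mid X)+o(1)$ for fixed $0<\vartheta'<\vartheta''<1$.*

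(b) *In the model with parameters $(\vartheta-\eta,r')$, $I(b;Y\mid\Pi Y)=o(p^{1-\vartheta+\eta})$.*

The central result bounds a global quantity by local ones. For the procedure run with $(\vartheta,r,\eta)$, put
$$\bar g=\operatorname{avg}Eg_j(V^{(j)}),\qquad \bar H=\operatorname{avg}H(u^{(j)}).$$

**Theorem 3.** *Fix $\sigma\in(1-\eta/\vartheta,\,1]$ and let $c_\sigma=\min\{1-\sigma,\ \sigma\eta/(8m)\}$. For any sequence of designs whose columns have norm at most one,*
$$i(\sigma\vartheta,\sigma r\mid\Pi X)\le\sigma\vartheta-\frac{\sigma\bar g+c_\sigma\bar H}{L}+o(1).$$

At $\sigma=1$, this says that the uncertainty left by the local tests is, to first order, real uncertainty about $b$ given $\Pi Y$. No global reasoning can remove it.

An informal example shows the difficulty and the way around it. Index the columns by the edges of a regular graph of degree $d$, and let each column be the normalized indicator of its two endpoints. Suppose that $r$ is large and $\epsilon d\ll1\ll\epsilon d^2$. The data then reveal the covered vertices. False edges between covered vertices far outnumber the signals and link them together, so the problem does not split into small pieces.

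An impostor for an edge consists of another edge at each endpoint. It also covers two unwanted vertices, so it is not an alternative explanation of the data. However, each impostor edge can be cut down to its useful vertex at a cost of one bit. This gives a short description of $Y$ in terms of vertices, and hence an upper bound on $I(b;Y)$.

A general design has no vertices. Lemma 3 below constructs a substitute for them.

## 5. Proofs

We use three standard facts. The first is the Gibbs inequality. If a random element has density $f$ with respect to a measure $\mathfrak m$, and $F\ge0$, then
$$E\log F\le E\log f+\log\int F\,d\mathfrak m.\tag{6}$$

Second, for $Y=Bb+z$ and a projection $P$,
$$I(b;Y\mid PY)\le I(b;(I-P)Y)\le\tfrac12\log\det\big(I+\epsilon(I-P)BB^T(I-P)\big).\tag{7}$$
This holds because the two parts of $Y$ are independent given $b$, and Gaussians maximize entropy for a given covariance.

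Third, a standard Gaussian vector $z$, with law $\gamma$, satisfies the Poincaré inequality $E\|f(z)-Ef(z)\|^2\le E\|\nabla f(z)\|_F^2$. For $\xi$ independent of $z$ and $0\le\sigma\le1$, it also satisfies
$$D\big(\sqrt\sigma\,\xi+\sqrt{1-\sigma}\,z\,\big\|\,\gamma\big)\le\sigma D(\xi\|\gamma).\tag{8}$$
See [2, Chapters 4–5] for both.

### 5.1 Proof of Lemma 1

The function $\log Q_V$ depends only on $P_Vy$ and is $(m+1)\tau$-Lipschitz.

Suppose $b_j=1$. Then $P_VY^\circ=a_j+P_Vz+\xi$, where
$$E\|\xi\|^2\le mT\epsilon\|A\|^2+\epsilon^2\tau^2=O(p^{-\eta/2}).$$
Hence $E|\log\hat q_j-\log Q_V(a_j+z)|=o(1)$. This gives (a), and also
$$P(\hat q_j\le\tfrac12\mid b_j=1)\le P\big(Q_V(a_j+z)\le\tfrac23\big)+o(1)\le3e_j(V)+o(1).$$

Suppose $b_j=0$, and let $u=S\cap R(V)$. Then $P_VY^\circ=P_V(a_u+z)+\xi$, where now
$$\xi=\sum_{k\notin R(V)}(b_k-\epsilon)P_Va_k-\epsilon P_Va_{R(V)}.$$
By (4), the last term has norm at most $\tau p^{-\eta/4}$, and $P(|u|>m)\le p^{-2}$. In an orthonormal basis of $V$, each coordinate of the sum has independent centered terms bounded by $p^{-\eta/4}$, with total variance at most $p^{-\eta/2}$. By Bernstein's inequality, all coordinates are at most $p^{-\eta/8}$ in size except with probability $O(p^{-2})$. In that case $\|\xi\|=O(p^{-\eta/16})$.

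So outside an event of probability $O(p^{-2})$, we have $|u|\le m$ and $\hat q_j=(1+o(1))Q_V(a_u+z)$. Each value of $u$ has probability at most $\epsilon^{|u|}$. For $f\ge0$, a change of measure using (5) gives
$$\sum_{u\ne\{j\}}\epsilon^{|u|}Ef\big(Q_V(a_u+z)\big)=\epsilon\,E\Big[f(Q)\frac{1-Q}Q\Big],\qquad Q=Q_V(a_j+z),$$
where the sum is over $u\subset R(V)$ with $|u|\le m$. Taking $f(Q)=Q$ gives (b). Taking $f(Q)=1\{Q>1/3\}$ bounds the probability of a false positive by $3\epsilon e_j(V)+O(p^{-2})$, and (c) follows. ∎

### 5.2 Proof of Theorem 1

Write $\vartheta_0=\sigma_0\vartheta=\vartheta-\eta$, $r_0=\sigma_0r$, $\epsilon_0=p^{-\vartheta_0}$ and $s_0=p\epsilon_0$. Since $Ee_j(V^{(j)})=P(u^{(j)}\ne\{j\})$, by Lemma 1(c) it suffices to show that
$$\operatorname{avg}P(u^{(j)}\ne\{j\})\to0.\tag{9}$$

*Impostors have little entropy.* At $(\vartheta_0,r_0)$, Fano's inequality for each coordinate and concavity give $H(b\mid Y)\le d^*\log(ep/d^*)=o(s_0L)$. Hence $i(\vartheta_0,r_0\mid X)\ge\vartheta_0-o(1)$. By Lemma 2, for each fixed $\sigma\in(\sigma_0,1)$,
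$$i(\sigma\vartheta,\sigma r\mid\Pi X)\ge\vartheta_0-o(1).$$
Since $\bar g\ge0$, Theorem 3 gives $c_\sigma\bar H/L\le(\sigma-\sigma_0)\vartheta+o(1)$. Letting $\sigma\downarrow\sigma_0$ shows that $\bar H=o(L)$.

*Likely impostors are already witnesses.* Choose positive $\delta_p\to0$ with $\bar H\le\delta_p^2L$. Let $\mathcal G_j$ be the set of values that $u^{(j)}$ takes with probability at least $p^{-\delta_p}$. Then $|\mathcal G_j|\le p^{\delta_p}$, and $\operatorname{avg}P(u^{(j)}\notin\mathcal G_j)\le\delta_p$ by Markov's inequality.

Once a set has been drawn, it is contained in all later witness sets. Therefore
$$P(u^{(j)}\in\mathcal G_j,\ u^{(j)}\not\subset W_t)\le|\mathcal G_j|/T=o(1).$$
By (5), each set that strictly contains $\{j\}$ is drawn with probability at most $\epsilon$. Such sets in $\mathcal G_j$ thus contribute $o(1)$.

Let $\mathcal F_j=\{u\in\mathcal G_j:j\notin u\}$. For $u\in\mathcal F_j$ and $0<\sigma\le1$, define
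$$\Lambda_\sigma(u)=\epsilon^{\sigma(|u|-1)}\exp\Big(\sqrt\sigma\langle a_u-a_j,z\rangle-\frac\sigma2\|a_u-a_j\|^2\Big),$$
and put $M_j(\sigma)=E\min\{1,\sum_{u\in\mathcal F_j}\Lambda_\sigma(u)\}$. If $u\subset W_t$, then $P_{V_t}a_u=a_u$, so the ratio (5) equals $\Lambda_1(u)$. Altogether,
$$\operatorname{avg}P(u^{(j)}\ne\{j\})\le\operatorname{avg}M_j(1)+o(1).\tag{10}$$

*The Bayes rule bounds $M_j(\sigma_0)$.* Work in the model $(\vartheta_0,r_0)$. Order the variables uniformly at random, and let $\mathcal B_j$ consist of the ordering and the $b_k$ that precede $j$. By the chain rule and Lemma 2(b),
$$\sum_jI(b_j;Y\mid\Pi Y,\mathcal B_j)=I(b;Y\mid\Pi Y)=o(s_0).$$
Write mmse for the minimum mean squared error. By Pinsker's inequality,
$$\operatorname{mmse}(b_j\mid\Pi Y,\mathcal B_j)\le\operatorname{mmse}(b_j\mid Y,\mathcal B_j)+\tfrac12I(b_j;Y\mid\Pi Y,\mathcal B_j).$$
The first terms on the right sum to at most $d^*$. Hence
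$$\sum_j\operatorname{mmse}(b_j\mid\Pi Y,\mathcal B_j)=o(s_0).\tag{11}$$

Let $B_j$ be the union of $\{j\}$ and the sets in $\mathcal F_j$. Reveal in addition every $b_k$ with $k\notin B_j$, and whether $S\cap B_j$ belongs to $\mathcal F_j\cup\{\{j\}\}$. This can only lower the mmse. If $q$ is the resulting posterior probability that $b_j=1$, the new mmse equals $E[b_j(1-q)]$.

The event $S\cap B_j=\{j\}$ has probability $(1-o(1))\epsilon_0$, because $|B_j|=p^{o(1)}$. On this event, the posterior odds against $b_j=1$ are at least $(1-\epsilon_0)\Sigma'$. Here $\Sigma'$ is the sum of $\Lambda_{\sigma_0}(u)$ over those $u\in\mathcal F_j$ whose elements all come after $j$.

Let $\Sigma$ be the sum over all of $\mathcal F_j$. Each $u$ is counted in $\Sigma'$ with probability at least $1/(m+1)$, independently of $z$. Also $\min\{1,\Sigma'\}\ge\min\{1,\Sigma\}\,\Sigma'/\Sigma$ when $\Sigma>0$. So the $j$th term of (11) is at least
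$$(1-o(1))\frac{\epsilon_0M_j(\sigma_0)}{2(m+1)},$$
and therefore $\operatorname{avg}M_j(\sigma_0)\to0$.

*Comparison of the two models.* For $u\ne\emptyset$, comparing exponents shows that $\Lambda_1(u)\le\Lambda_{\sigma_0}(u)^{1/\sqrt{\sigma_0}}$. The same holds for $u=\emptyset$ if $\|a_j\|^2/2\ge\vartheta L$. When this inequality holds throughout $\mathcal F_j$, we get $M_j(1)\le M_j(\sigma_0)$.

In the remaining case, $\emptyset\in\mathcal F_j$ and $\|a_j\|^2/2<\vartheta L$. Then $\Lambda_{\sigma_0}(\emptyset)\ge1$ with probability at least $1/2$, so $M_j(\sigma_0)\ge1/2$. Thus $M_j(1)\le2M_j(\sigma_0)$ in all cases, and (10) gives (9). ∎

### 5.3 Proof of Theorem 2 and Corollary 3.2

By Lemma 1(a) and Theorem 3 with $\sigma=1$,
$$E\sum_{j\in S}\log(1/\hat q_j)\le sL\big[\vartheta-i(\vartheta,r\mid\Pi X)+o(1)\big].$$
Since $H(b\mid Y)\le\sum_jH(b_j\mid Y)$ and $-(1-q)\log(1-q)\le q$,
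$$E\sum_{j\in S}\log(1/q_j)\ge H(b\mid Y)-s\ge sL\big[\vartheta-i(\vartheta,r\mid X)\big]-s.$$
By Lemma 1(b), $E\sum_{j\in S}\hat q_j/q_j\le E\sum_j\hat q_j=O(s)$. The inequality $|\log x|\le-\log x+2x$ now gives
$$\Delta_p\le i(\vartheta,r\mid X)-i(\vartheta,r\mid\Pi X)+o(1).$$
If $\|X\|^2\le p^{\vartheta-\eta}$, then $\Pi=I$ and $\Delta_p\to0$. In general, Lemma 2 gives
$$i(\vartheta,r\mid\Pi X)\ge i(\vartheta-\eta,r\mid\Pi X)-o(1)=i(\vartheta-\eta,r\mid X)-o(1).$$
This proves the theorem.

In the corollary, the bound on the size follows from Lemma 1(b). A signal in $\tilde S\setminus\hat S$ has either $q_j<p^{-x-\delta}$ or $\log(q_j/\hat q_j)>\delta L$. The expected numbers of these two kinds are at most $p^{-x-\delta}E|\tilde S|$ and $s\Delta_p/\delta$. ∎

### 5.4 Proof of Lemma 2

Part (b) follows from (3) and (7), which bound the information by $\frac12\operatorname{rank}(I-\Pi)\log(1+2r'pL)$.

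Monotonicity in $r$ is the data processing inequality. For the other claim, let $\Phi(\epsilon)$ be the mutual information when $b$ is replaced by a vector $\tilde b$ of independent Poisson$(\epsilon)$ counts. Couple the two vectors so that $H(\tilde b_j-b_j)=O(\epsilon^2L)$. Adding a discrete vector changes a differential entropy by at most the entropy of that vector. Hence $|\Phi(\epsilon)-I(b;Y)|=O(p\epsilon^2L)$.

The function $\Phi$ is nondecreasing and subadditive. Indeed, a Poisson vector is a sum of two independent ones, and revealing one summand can only increase the information about the other. So for $\epsilon'=p^{-\vartheta'}$ and $\epsilon''=p^{-\vartheta''}$,
$$\Phi(\epsilon')\le\lceil\epsilon'/\epsilon''\rceil\,\Phi(\epsilon'').$$
Dividing by $p\epsilon'L$ gives the claim. ∎

### 5.5 Proof of Theorem 3

We need the following lemma, which is proved in Section 5.5.1. It says that a projection chosen by $J$ can be predicted from $K$ and a few extra bits, provided the discarded part is spread over many directions.

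**Lemma 3.** *For all $\alpha',\delta\in(0,1)$ there is $\alpha=\psi(\alpha',\delta)\in(0,\alpha')$ such that the following holds for all large $p$. Let $J$ and $K$ each take at most $p+1$ values. Let $\|y_k\|\le1$, and let $P_j$ be projections of rank at most $p^{2\alpha}$. Suppose that $(I-P_J)y_K=e_1+e_2$, where $e_1,e_2$ are functions of $(J,K)$ with*
$$E\|e_1\|^2\le2\delta,\qquad\|e_2\|\le1,\qquad E[e_2e_2^T\mid J]\preceq p^{-\alpha'}I.$$
*Then there are a random variable $C$ with at most $(p+1)^2+1$ values, and vectors $v_{k,c}$ of norm at most one, such that*
$$I(C;J\mid K)\le\delta L,\qquad E\|P_Jy_K-v_{K,C}\|^2\le5\sqrt\delta.$$

Put $\epsilon'=\epsilon^\sigma$ and $s'=p\epsilon'$, and let $b'$ have i.i.d. Bernoulli$(\epsilon')$ coordinates. We must bound $I(b';\sqrt\sigma Ab'+z)$. By (3), $\epsilon'\|A\|^2\le p^{-2\kappa}$ for large $p$, where $\kappa=(\eta-(1-\sigma)\vartheta)/3>0$. Fix $\delta\in(0,1)$. The constants in $O(\cdot)$ below do not depend on $\delta$.

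For a given $j$, write $(V,z,u)$ for $(V_t,z_t,u_t)$ at the random time $t$ of Step 2. Let $N=(I-P_V)a_u$. The vector $(I-P_{V_t})a_{u_t}$ lies in $V_{t+1}\cap V_t^\perp$, so these $T$ vectors are orthogonal. Hence
$$ENN^T\preceq(m^2\tau^2/T)\,I.\tag{12}$$

*A second projection.* Let $\Gamma_j=a_ja_j^T+E\sum_{k\in u}a_ka_k^T$, which has trace at most $(m+1)\tau^2$. Let $\Pi'$ project onto the eigenvectors of $\epsilon'\sum_j\Gamma_j$ with eigenvalues at most $p^{-\kappa}$. Put $\tilde A=\Pi'A$, with columns $\tilde a_k$. The rank of $I-\Pi'$ is at most $(m+1)\tau^2s'p^\kappa$. So by (7),
$$I(b';\sqrt\sigma Ab'+z)\le I(b';\sqrt\sigma\tilde Ab'+z)+o(s').\tag{13}$$

*A spectral gap.* Define $\alpha_0=\kappa/8$ and $\alpha_{l+1}=\psi(\alpha_l,\delta)$. The intervals $(p^{-\alpha_l},p^{-\alpha_{l+1}}]$, $0\le l<\lceil1/\delta\rceil$, are disjoint. For one of them, the eigenvalues of $\Pi'\Gamma_j\Pi'$ in the interval sum to at most $\delta(m+1)\tau^2$ on average over $j$. Call this interval $(p^{-\alpha'},p^{-\alpha}]$. Its exponents come from a fixed finite set.

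Let $U_j$ be the span of the eigenvectors of $\Pi'\Gamma_j\Pi'$ with eigenvalues above $p^{-\alpha}$. Let $P_j$ be the projection onto $U_j$, and $\gamma_j$ the standard Gaussian law on $U_j$. These objects are not random. For large $p$,
$$\dim U_j\le p^{2\alpha},\qquad \|\tilde a_j-P_ja_j\|^2\le p^{-\alpha},\qquad \epsilon'\sum_jP_j\preceq p^{-\kappa/2}I,\tag{14}$$
the last because $P_j\preceq p^\alpha\Pi'\Gamma_j\Pi'$. Since $2\alpha<\eta/8$, (12) gives $E\|P_jN\|^2=o(1)$.

Let $R_j^*=\{k:\|P_ja_k\|\ge1\}$ and $u^*=u\cap R_j^*$. By (14), for every $k$,
$$\epsilon'\,\#\{j:k\in R_j^*\}\le\tau^2p^{-\kappa/2}=o(1).\tag{15}$$

*The reduced dictionary.* Let $J$ be uniform on $\{1,\dots,p\}$. List the elements of $u^{(J)}$, pad the list to length $m$ with a symbol $0$ for which $a_0=0$, and let $K$ be a uniformly chosen entry. Apply Lemma 3 to $y_k=\tilde a_k/\tau$. Here $e_1$ and $e_2$ are the components of $y_K$ on the eigenvectors of $\Pi'\Gamma_J\Pi'$ with eigenvalues in $(p^{-\alpha'},p^{-\alpha}]$ and $[0,p^{-\alpha'}]$. After rescaling, we obtain $C$ and vectors with $\|v_{k,c}\|\le\tau$ such that
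$$I(C;J\mid K)\le\delta L,\qquad E\|P_Ja_K-v_{K,C}\|^2\le5\sqrt\delta\,\tau^2.\tag{16}$$

An *atom* is a pair $(k,c)$ of positive probability with $k\ne0$. Give it weight $\epsilon'P(C=c\mid K=k)$, so that the total weight is at most $s'$. For a collection $w$ of atoms, let $\omega(w)$ be the product of their weights, and put
$$d_j(w)=\sqrt\sigma\Big(\sum_{(k,c)\in w}v_{k,c}-\tilde a_j\Big).$$
For $\zeta\in U_j$, define
$$F_j(\zeta)=\log\sum_w\omega(w)\exp\big(\langle\zeta,d_j(w)\rangle-\tfrac12\|d_j(w)\|^2\big),\tag{17}$$
where $w$ ranges over collections of at most $m$ atoms with distinct indices $k\in R_j^*$.

Finally, let $z'=z-d_u$, and let $\nu_j$ be the expected divergence from $\gamma_j$ of the law of $P_jz'$ given $u^*$. The next three lemmas are proved in Sections 5.5.2–5.5.4.

**Lemma 4.** *For each $j$,*
$$\vartheta L\,E|u^*|-H(u^*)+\nu_j\le\vartheta L-Eg_j(V)-\tfrac\eta4L\,P(u\ne u^*)+\log3.$$

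**Lemma 5.**
$$-\operatorname{avg}EF_j(P_jz)\le\operatorname{avg}\big[\sigma\vartheta L\,E|u^*|-H(u^*)+\sigma\nu_j\big]+O(\delta^{1/4}L)+o(L).$$

**Lemma 6.**
$$I(b';\sqrt\sigma\tilde Ab'+z)\le-s'\operatorname{avg}EF_j(P_jz)+O(s').$$

Combining these with (13),
$$\frac{I(b';\sqrt\sigma Ab'+z)}{s'}\le\sigma\vartheta L-\sigma\bar g-\operatorname{avg}\Big[(1-\sigma)H(u^*)+\frac{\sigma\eta}4L\,P(u\ne u^*)\Big]+O(\delta^{1/4}L)+o(L).$$
Since $H(u)\le H(u^*)+\log2+2mL\,P(u\ne u^*)$, the bracket is at least $c_\sigma(H(u)-\log2)$. Divide by $L$, let $p\to\infty$, and then let $\delta\to0$. ∎

#### 5.5.1 Proof of Lemma 3

We split the law of $(J,K)$ into pieces with few large singular values. This is an entropic version of the threshold rank decomposition of Arora, Barak and Steurer [1]. The link between entropy inequalities and hypercontractivity is from [4, 13].

*Decomposition.* Put $\lambda=\delta\alpha'/30$ and $\rho=2-\lambda$. For a joint law $\nu$ with marginals $\nu_1,\nu_2$, define
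$$\varphi(\nu)=\rho H(\nu)-H(\nu_1)-H(\nu_2).$$
Write the law $\mu$ of $(J,K)$ as a finite mixture $\sum_cP(C=c)\mu_c$ that maximizes $E\varphi(\mu_C)$. By compactness and Carathéodory's theorem, there is a maximizer with at most $(p+1)^2+1$ pieces.

The inequality $E\varphi(\mu_C)\ge\varphi(\mu)$ reads $I(C;J)+I(C;K)\ge\rho I(C;J,K)$. Therefore
$$I(C;J\mid K)+I(C;K\mid J)\le\lambda I(C;J,K)\le3\lambda L=\delta\alpha'L/10.\tag{18}$$

Fix $c$ and $\nu\ll\mu_c$. For small $x>0$, split $\mu_c=x\nu+(1-x)\nu^x$. Then
$$H(\mu_c)-xH(\nu)-(1-x)H(\nu^x)=xD(\nu\|\mu_c)+O(x^2),$$
and likewise for each marginal. The split cannot increase the objective, so
$$D(\nu_1\|\mu_{c,1})+D(\nu_2\|\mu_{c,2})\le\rho D(\nu\|\mu_c).$$
For positive functions $f$ and $g$, take $\nu\propto g(j)f(k)\mu_c(j,k)$. Then
$$\log E_{\mu_c}[gf]=E_\nu\log g+E_\nu\log f-D(\nu\|\mu_c)\le\log\|g\|_\rho+\log\|f\|_\rho,$$
by the preceding display and (6), where norms are taken under $\mu_c$.

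Let $Mf(j)=E_{\mu_c}[f(K)\mid J=j]$. By duality, $\|Mf\|_{\rho/(1-\lambda)}\le\|f\|_\rho$. For $a\ge\rho$, Jensen's inequality gives $|Mf|^{a/\rho}\le M|f|^{a/\rho}$, and hence $\|Mf\|_{a/(1-\lambda)}\le\|f\|_a$. The same holds for the adjoint $M^*$.

*Few large singular values.* Choose an even $t$ with $(1-\lambda)^t\le\alpha'/8$. Set
$$\alpha=\frac{\alpha'}{48(t+1)},\qquad\theta=p^{-3\alpha},\qquad a=\frac2{(1-\lambda)^t}.$$
Let $f_1,\dots,f_R$ be orthonormal right singular functions of $M$ for all its singular values that are at least $\theta$. Any $f$ in their span equals $(M^*M)^{t/2}f_0$ with $\|f_0\|_2\le\theta^{-t}\|f\|_2$. So $\|f\|_a\le\theta^{-t}\|f\|_2$.

Apply this to $f=\sum_if_i(k)f_i$ and look at its value at $k$. This gives $\sum_if_i(k)^2\le\theta^{-2t}\mu_{c,2}(k)^{-2/a}$. Averaging over $k$,
$$R\le\theta^{-2t}\sum_k\mu_{c,2}(k)^{1-2/a}\le\theta^{-2t}(p+1)^{2/a}\le2p^{6t\alpha+\alpha'/8}.\tag{19}$$

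*The vectors.* Let $O_c$ project onto the eigenvectors of $E_{\mu_c}[y_Ky_K^T]$ with eigenvalues above $p^{-\alpha'/2}$. Its rank is at most $p^{\alpha'/2}$. Put $v_{k,c}=O_cy_k$. For any two projections $P,O$ and $\|y\|\le1$,
$$\|Py-Oy\|^2=\langle y,P(I-O)y\rangle+\langle y,O(I-P)y\rangle\le\|P(I-O)y\|+\|O(I-P)y\|.\tag{20}$$
We bound the two terms separately.

For the first, work under $\mu_c$. Put $h=(I-O_c)y_K$ and $G(K)=hh^T$, and let $(K',h')$ be an independent copy of $(K,h)$. Since $Ehh^T\preceq p^{-\alpha'/2}I$ and $\|h\|\le1$, the Cauchy–Schwarz inequality gives
$$\|E[f_iG]\|_F^2=E\big[f_i(K)f_i(K')\langle h,h'\rangle^2\big]\le\big(E\langle h,h'\rangle^2\big)^{1/2}\le p^{-\alpha'/4}.$$
Expanding $G$ in singular functions and using (19),
$$E\|MG\|_F^2\le\theta^2+Rp^{-\alpha'/4}\le3p^{-6\alpha}.$$
As $\|P_j\|_F\le p^\alpha$, we get $E\|P_Jh\|^2=E\langle P_J,MG(J)\rangle\le\sqrt3\,p^{-2\alpha}$. This tends to zero uniformly in $c$.

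For the second term, consider the law that has the same $(J,K)$ and $(J,C)$ marginals but makes $K$ and $C$ independent given $J$. Under this law $E\|O_Ce_2\|^2\le p^{-\alpha'/2}$. So the event $\{\|O_Ce_2\|>\sqrt\delta\}$ has probability at most $p^{-\alpha'/2}/\delta$. The divergence of the true law from this one is $I(C;K\mid J)$. By data processing and (18), the true probability of the event is at most
$$\frac{\delta\alpha'L/10+\log2}{\alpha'L/2-\log(1/\delta)}\le\delta$$
for large $p$. Thus $E\|O_C(I-P_J)y_K\|\le\sqrt{2\delta}+\sqrt\delta+\delta\le4\sqrt\delta$. The lemma now follows from (18) and (20). ∎

#### 5.5.2 Proof of Lemma 4

Let $\mathfrak m_V$ be the product of $\gamma$ and the measure that gives mass $\epsilon^{|u|}$ to each $u\subset R(V)$. By (5) and the change of variables $z'=z-d_u$, the density of $(u,z')$ given $V$ with respect to $\mathfrak m_V$ equals $Q_V(a_j+z)/\epsilon$. Its logarithm has mean $\vartheta L-g_j(V)$.

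Let $f$ be the unconditional density of $(u^*,P_jz')$ with respect to $\epsilon^{|u^*|}\otimes\gamma_j$. Then $E\log f$ is the left side of the lemma. Take
$$F=f(u^*,P_jz')\,p^{(\eta/4)1\{u\ne u^*\}}.$$
Summing separately over $u^*$ and $u\setminus u^*$, and using (4),
$$\int F\,d\mathfrak m_V\le1+p^{\eta/4}\big(e^{\epsilon|R(V)|}-1\big)\le3.$$
Apply (6) given $V$, and average over $V$. ∎

#### 5.5.3 Proof of Lemma 5

Let $z''$ be an independent standard Gaussian vector. Define
$$d^*=\sqrt\sigma P_j(a_{u^*}-a_j),\qquad\xi=P_j(\sqrt\sigma z'+\sqrt{1-\sigma}z''),\qquad\zeta=\xi+d^*.$$
Since $z'=z+a_j-a_u+N$, we have
$$\zeta=\tilde z+\sqrt\sigma P_j(N-a_{u\setminus u^*}),\qquad\tilde z=P_j(\sqrt\sigma z+\sqrt{1-\sigma}z'')\sim\gamma_j.$$
We know that $E\|P_jN\|^2=o(1)$, and $\|P_ja_{u\setminus u^*}\|\le m$ by the definition of $R_j^*$. Hence $E\|\zeta-\tilde z\|^2=O(1)$. As $F_j$ is $(m+1)\tau$-Lipschitz,
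$$EF_j(P_jz)=EF_j(\tilde z)\ge EF_j(\zeta)-O(\tau).$$

Give each $k\in u^*$ an independent mark $c_k$ drawn from $P(C=\cdot\mid J=j,K=k)$. Let $w$ be the resulting collection of atoms. Applying (6) to the law of $w$ given $\zeta$,
$$EF_j(\zeta)\ge E\big[\langle\zeta,d_j(w)\rangle-\tfrac12\|d_j(w)\|^2+\log\omega(w)-\log P(w\mid\zeta)\big].\tag{21}$$
The last two terms equal
$$-\sigma\vartheta L|u^*|-\log P(u^*\mid\zeta)-\sum_{k\in u^*}\log\frac{P(c_k\mid J=j,K=k)}{P(c_k\mid K=k)}.$$
On average over $j$, the final sum has mean at most $mI(C;J\mid K)\le m\delta L$.

Next put $e=d_j(w)-d^*$. By (14) and (16), $\operatorname{avg}E\|e\|^2=O(\sqrt\delta L)+o(1)$. For fixed $j$, the vector $e$ takes $p^{O(1)}$ values. The squared maximum of that many standard normal variables has mean $O(L)$. By Cauchy–Schwarz,
$$E|\langle\zeta,e\rangle|=O(\sqrt L)\,(E\|e\|^2)^{1/2}.$$
Also $\big|\|d_j(w)\|^2-\|d^*\|^2\big|=O(\tau)\|e\|$. So replacing $d_j(w)$ by $d^*$ in (21) costs $O(\delta^{1/4}L)+o(L)$ on average over $j$.

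Finally, let $\phi(\xi\mid u^*)$ and $\chi(\zeta)$ be the densities with respect to $\gamma_j$ of $\xi$ given $u^*$ and of $\zeta$. Computing the joint density of $(u^*,\zeta)$ in two ways,
$$P(u^*)\,\phi(\xi\mid u^*)\exp\big(\langle\zeta,d^*\rangle-\tfrac12\|d^*\|^2\big)=P(u^*\mid\zeta)\,\chi(\zeta).$$
We have $E\log\chi\ge0$, and $E\log\phi\le\sigma\nu_j$ by (8). Hence
$$E\big[\langle\zeta,d^*\rangle-\tfrac12\|d^*\|^2-\log P(u^*\mid\zeta)\big]\ge H(u^*)-\sigma\nu_j.$$
Inserting these estimates in (21) proves the lemma. ∎

#### 5.5.4 Proof of Lemma 6

Write $Y'=\sqrt\sigma\tilde Ab'+z$, and let $S'$ be the support of $b'$. Given $z$, draw $w_1,\dots,w_p$ independently of each other and of $b'$. Each $w_j$ is drawn with probability proportional to its term in (17) at $\zeta=P_jz$. Abbreviate $d_j=d_j(w_j)$. Then
$$EF_j(P_jz)=E\big[\langle z,d_j\rangle-\tfrac12\|d_j\|^2+\log\omega(w_j)\big]+H(w_j\mid z).\tag{22}$$
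Here we replaced $P_jz$ by $z$ in the inner product, which is allowed because $w_j$ is independent of $(I-P_j)z$.

Let $\mathrm{Poi}$ be the law of a Poisson multiset of atoms whose intensities are the weights. Put $c_0=-\epsilon'\sum_jEd_j$. Let $\mathcal R$ be the density of $c_0+\sqrt\sigma\sum v_{k,c}+z$, where the sum is over such a multiset. With $\phi_n$ the standard Gaussian density,
$$I(b';Y')\le E\log\frac{\phi_n(z)}{\mathcal R(Y')}.$$
Bound $\log\mathcal R(Y')$ from below by (6), using the law of the multiset union $\Theta=\biguplus_{j\in S'}w_j$ given $(b',z)$. With $Z=c_0+\sum_jb_j'd_j$, this gives
$$I(b';Y')\le E\big[\tfrac12\|Z\|^2-\langle z,Z\rangle-\log\mathrm{Poi}(\Theta)\big]-H(\Theta\mid b',z).\tag{23}$$

*Collisions.* Let $n_k=\#\{j\in S':k\in R_j^*\}$ and
$$\Xi=\sum_{j\in S'}\sum_{(k,c)\in w_j}\log n_k.$$
Since $\log n_k\le n_k-1$ and $w_j$ is independent of $b'$, (15) gives $E\Xi=o(s')$.

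An atom $(k,c)$ occurs at most $n_k$ times in $\Theta$. So the factorials in the Poisson probability multiply to at most $e^\Xi$, and
$$\log\mathrm{Poi}(\Theta)\ge-s'+\sum_{j\in S'}\log\omega(w_j)-\Xi.$$
Given $\Theta$ and $b'$, there are at most $e^\Xi$ ways to assign the atoms to the indices $j\in S'$. Therefore
$$H(\Theta\mid b',z)\ge\epsilon'\sum_jH(w_j\mid z)-E\Xi.$$

*The quadratic term.* We have $EZ=0$ and $E\langle z,Z\rangle=\epsilon'\sum_jE\langle z,d_j\rangle$. Given $z$, the summands of $Z$ are independent. Hence
$$E\|Z\|^2\le\epsilon'\sum_jE\|d_j\|^2+E\|E[Z\mid z]\|^2.$$
The Jacobian of $z\mapsto E[Z\mid z]$ is $\epsilon'\sum_j\Sigma_jP_j$. Here $\Sigma_j$ is the covariance of $d_j$ given $z$, so $\|\Sigma_j\|_F\le(m+1)^2\tau^2$. By Cauchy–Schwarz and (14),
$$\Big\|\epsilon'\sum_j\Sigma_jP_j\Big\|_F^2\le\Big\|\epsilon'\sum_jP_j\Big\|\cdot\epsilon'\sum_j\|\Sigma_j\|_F^2=O(p^{-\kappa/2}L^2s').$$
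The Poincaré inequality now gives $E\|E[Z\mid z]\|^2=o(s')$.

Substituting these bounds in (23) and comparing with (22),
$$I(b';Y')\le-\epsilon'\sum_jEF_j(P_jz)+s'+o(s').\qquad∎$$
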